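# A Short Proof of the KL Guarantee for Guided Speculative Inference

Claude

*Autonomous unpublished manuscript*

## Abstract

Guided Speculative Inference (GSI; Geuter et al., 2025) resamples $n$ drafts from a small model $\pi_S$ to approximate the reward-tilted policy $\pi_{\beta,B}$ of a larger model $\pi_B$. Its main theorem gives a number of drafts that suffices for KL error $\epsilon$. We prove this theorem, with the same constants, from three elementary facts: multiplying by the average weight cancels the softmax denominator, averaging $n$ independent weights divides their variance by $n$, and $\log t\le t-1$. The proof needs no formula or pointwise bound for the output distribution, and no auxiliary distribution on an extended space. It applies unchanged to pairwise independent drafts. The same cancellation proves the expected-reward bound for GSI in a few lines, with smaller constants.

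## 1 Introduction

A language model can be steered toward a reward at inference time by generating several candidates and favoring those that score well. *Soft best-of-$n$* (Verdun et al., 2025) makes this choice with a softmax. GSI (Geuter et al., 2025) lowers its cost by drawing the candidates from a draft model and correcting their scores with a likelihood ratio.

The difficulty in analyzing either method is the softmax denominator, which is random and depends on all candidates. The existing proof for GSI rests on a lemma of Verdun et al. That lemma conditions on one candidate, writes the probability of each output as an expected reciprocal, and bounds it from below. The lower bound is then substituted into the KL divergence, and the resulting sum is estimated.

**Contributions.** We cancel the denominator instead of estimating it. Let $W$ be the average importance weight of the drafts, and let $L$ be the ratio of target probability to output probability at the selected draft. Both have mean one, and the hypothesis on $n$ gives $\mathbb E[W^2]\le e^\epsilon$. The theorem then reduces to one line:

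$$
\mathrm{KL}-\epsilon=\mathbb E\Big[W\log\frac{L}{W}+W\log\frac{W}{e^{\epsilon}}\Big]\le \mathbb E[L-W]+\mathbb E\big[e^{-\epsilon}W^2-W\big]\le 0 .
$$

- We give a self-contained proof of the KL guarantee at full strength (Theorem 1, proved in Appendix A.1).
- We derive the expected-reward bound from the same identity, without passing through a divergence (Theorem 2, proved in Appendix A.2).
- We show that the KL argument also covers dependent drafts for which the earlier lemma is false (Section 5).

## 2 Related Work

**Pointwise Bounds for Resampling.** Verdun et al. (2025, Lemma 1 and Theorem 1) obtain a KL bound for soft best-of-$n$ from a lower bound on its output probabilities. Geuter et al. (2025) carry this argument over to tilted rewards. Huggins and Roy (2019, Theorem 4.2 of the arXiv version) had earlier proved such a pointwise bound for sequential Monte Carlo and deduced divergence bounds from it. Rowan and Khisti (2026) follow the same route for GSI with several draft models. Other recent work changes the selection rule (Liu et al., 2026) or studies the divergence from the proposal (Phan et al., 2026).

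**Proper Weighting.** The cancellation we use is well known in Monte Carlo: a resampled point is *properly weighted* by the average weight (Liu, 2001; Martino et al., 2018; Domke and Sheldon, 2019). The covariance form in Appendix A.2 is the bias identity for ratio estimators of Hartley and Ross (1954).

**Extended State Spaces.** Closest to our argument are those that build a target distribution on all candidates and the selected index (Andrieu et al., 2010) and then marginalize. This bounds the KL divergence by data processing (see Naesseth et al., 2019), or the chi-square divergence by a variance decomposition (Lew et al., 2022, Theorem 3). Either can be used to derive Theorem 1, and the principle that the weight controls the divergence belongs to this literature. Our contribution is the direct derivation, in which a scalar inequality does the work of both the construction and the marginalization. We claim neither the bound nor the weighting identity as new.

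## 3 Background

We fix a prompt $x$ and drop it from the notation. The base model $\pi_B$ and the draft model $\pi_S$ are distributions on a countable set $\mathcal Y$ of reasoning steps. We are given a bounded reward $r:\mathcal Y\to[0,\infty)$, a golden reward $r^*:\mathcal Y\to[0,\infty)$, and a parameter $\beta>0$.

**Divergences.** For $P\ll Q$, we write

$$
\mathrm{KL}(P\|Q)=\mathbb E_P\big[\log (P/Q)\big],\qquad \chi^2(P\|Q)=\mathbb E_Q\big[(P/Q)^2\big]-1 .
$$

**The Tilted Policy.** The target distribution and the tilted reward are

$$
\pi_{\beta,B}=\frac{\pi_B\,e^{\beta r}}{Z},\qquad Z=\mathbb E_{\pi_B}[e^{\beta r}]\ge1,\qquad \tilde r=r+\frac1\beta\log\frac{\pi_B}{\pi_S},
$$

where $\log 0=-\infty$.

**Guided Speculative Inference.** Draw $y_1,\dots,y_n$ independently from $\pi_S$, and select an index $i$ with probability proportional to $e^{\beta\tilde r(y_i)}$. If all these numbers vanish, select any index. We call the selected draft $Y$ and its law $\tilde\pi_{\rm GSI}$. The special case $\pi_S=\pi_B$ is soft best-of-$n$, whose law is denoted $\pi^n_{\beta,B}$.

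The complete algorithm has a threshold $u\in\mathbb R$. It returns $Y$ if $\tilde r(Y)\ge u$, and a fresh sample from $\pi^n_{\beta,B}$ otherwise. Its law is $\pi_{\rm GSI}$.

## 4 Guarantees from the Average Weight

We work under the assumption of Geuter et al.

**Assumption 1 (Coverage).** *The ratio $\pi_B/\pi_S$ is bounded on the support of $\pi_B$.*

In particular, the constant

$$
M:=e^{2\beta\|r\|_\infty}\big(\chi^2(\pi_B\|\pi_S)+1\big)
$$

is finite. Define the importance weight and its average over the drafts by

$$
w=\frac{\pi_{\beta,B}}{\pi_S}=\frac{e^{\beta\tilde r}}{Z},\qquad W=\frac1n\sum_{i=1}^n w(y_i).
$$

GSI selects index $i$ with probability $w(y_i)/(nW)$. Multiplying by $W$ therefore turns an expectation over the selected draft into an ordinary importance sampling average. Both guarantees follow from this observation and the variance of $W$.

**Theorem 1** (Geuter et al., 2025, Theorem 1)**.** *Under Assumption 1, for every $\epsilon>0$,*

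$$
n\ge\frac{\big(\chi^2(\pi_B\|\pi_S)+1\big)e^{2\beta\|r\|_\infty}-1}{e^\epsilon-1}
\quad\Longrightarrow\quad
\mathrm{KL}\big(\pi_{\beta,B}\,\|\,\tilde\pi_{\rm GSI}\big)\le\epsilon .
$$

The threshold $u$ plays no role in this statement. It enters the second guarantee, which concerns the complete algorithm.

**Theorem 2 (informal).** *If $r^*$ is bounded and Assumptions 1 and 2 (Appendix A.2) hold, then the expected golden reward of $\pi_{\rm GSI}$ falls short of that of $\pi_{\beta,B}$ by at most $\mathcal O(1/\sqrt n)$.*

Appendix A contains the two proofs and the explicit constants for Theorem 2.

## 5 Comparison with Earlier Proofs

From here on, we abbreviate $p=\pi_{\beta,B}$ and $q=\tilde\pi_{\rm GSI}$.

### 5.1 Steps Removed

Normalized weights would also shorten the original proof, so we compare steps rather than page counts. In our notation, that proof first needs Lemma 1 of Verdun et al.:

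$$
q(y)=p(y)\,\mathbb E\left[\frac{n}{w(y)+\sum_{j=2}^n w(y_j)}\right]\ge\frac{n\,p(y)}{w(y)+n-1}\qquad\text{when }p(y)>0. \tag{1}
$$

The equality uses symmetry and conditioning on one draft, and the inequality is Jensen's inequality for $1/t$. One then substitutes (1) into the divergence and applies Jensen's inequality for the logarithm.

| Route | Intermediate result | Inequalities used |
|---|---|---|
| Pointwise | A formula and a lower bound for every $q(y)$ | Jensen for $1/t$, Jensen for $\log$ |
| Extended space | A target law on drafts and index, its marginal, and its density with respect to the sampler | Data processing or variance decomposition, Jensen for $\log$ |
| This paper | $\mathbb E[Wf(Y)]=\mathbb E_p[f]$, read off the selection rule | $\log t\le t-1$, twice in one line |

All three routes also need a second-moment calculation based on $\mathbb E_{\pi_S}[w^2]\le M$. For Theorem 2, the original proof invokes (1) twice more to bound two chi-square divergences. Neither computation is needed here.

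### 5.2 Dependent Drafts

Our proof of Theorem 1 uses independence only to bound $\operatorname{Var}(W)$. It therefore holds whenever each draft has law $\pi_S$ and the weights have nonpositive pairwise covariances. In this generality the lower bound in (1) is false, so our proof cannot be using it implicitly.

For example, take $n=2$, $r=0$, $\pi_S$ uniform on $\{1,2,3,4\}$, and $\pi_B=\frac18(2,3,2,1)$. Then $w=(1,\frac32,1,\frac12)$. Draw $(y_1,y_2)$ uniformly from $\{(1,2),(2,1),(3,4),(4,3)\}$. Each draft has law $\pi_S$, and the weights are uncorrelated because $\mathbb E[w(y_1)w(y_2)]=1$. However, $q(1)=\frac12\cdot\frac25=\frac15$, whereas (1) would give $q(1)\ge\frac14$.

## 6 Discussion

The KL guarantee for GSI depends on two properties of the sampler: its output is properly weighted, and the weight has second moment at most $e^\epsilon$. Any variant with these two properties satisfies the same guarantee, by the same final line. A new drafting scheme can thus be analyzed by checking one expectation and one variance, without determining its output distribution.

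## References

C. Andrieu, A. Doucet, and R. Holenstein. Particle Markov chain Monte Carlo methods. *Journal of the Royal Statistical Society B*, 72(3), 2010.

J. Domke and D. Sheldon. Divide and couple: Using Monte Carlo variational objectives for posterior approximation. *NeurIPS*, 2019. arXiv:1906.10115.

J. Geuter, Y. Mroueh, and D. Alvarez-Melis. Guided speculative inference for efficient test-time alignment of LLMs. arXiv:2506.04118, 2025.

H. O. Hartley and A. Ross. Unbiased ratio estimators. *Nature*, 174:270–271, 1954.

J. H. Huggins and D. M. Roy. Sequential Monte Carlo as approximate sampling: Bounds, adaptive resampling via ∞-ESS, and an application to particle Gibbs. *Bernoulli*, 25(1):584–622, 2019. arXiv:1503.00966.

A. K. Lew, M. Cusumano-Towner, and V. K. Mansinghka. Recursive Monte Carlo and variational inference with auxiliary variables. *UAI*, 2022. arXiv:2203.02836.

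J. S. Liu. *Monte Carlo Strategies in Scientific Computing*. Springer, 2001.

Y. Liu, S. Wan, and D. Gündüz. ExpBoN: Exponential-noise best-of-$n$ for efficient test-time LLM alignment. arXiv:2609.21899, 2026.

L. Martino, V. Elvira, and G. Camps-Valls. Group importance sampling for particle filtering and MCMC. *Digital Signal Processing*, 2018. arXiv:1704.02771.

C. A. Naesseth, F. Lindsten, and T. B. Schön. Elements of sequential Monte Carlo. arXiv:1903.04797, 2019.

B. Phan, L. Mackey, and D. Alvarez-Melis. Universal bounds for self-normalized Kullback–Leibler estimation. arXiv:2610.12851, 2026.

J. Rowan and A. J. Khisti. Multiple importance sampling for guided speculative inference. arXiv:2610.33368, 2026.

C. M. Verdun, A. Oesterling, H. Lakkaraju, and F. P. Calmon. Soft best-of-$n$ sampling for model alignment. arXiv:2505.03156, 2025.

## A Proofs

Recall that $p=\pi_{\beta,B}$, $w=p/\pi_S$, $W=\frac1n\sum_i w(y_i)$, and that the selected draft $Y$ has law $q=\tilde\pi_{\rm GSI}$. A term multiplied by a zero weight is read as zero.

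### A.1 Proof of Theorem 1

**Theorem 1.** *Under Assumption 1, if $\epsilon>0$ and $n\ge (M-1)/(e^\epsilon-1)$, then $\mathrm{KL}(p\|q)\le\epsilon$.*

*Proof.* Index $i$ is selected with probability $w(y_i)/(nW)$. Hence, whenever $\mathbb E_p[f]$ is defined,

$$
\mathbb E[Wf(Y)]=\mathbb E\Big[\frac1n\sum_{i=1}^n w(y_i)f(y_i)\Big]=\mathbb E_p[f]. \tag{2}
$$

The weights $w(y_i)$ are independent with mean one. Their second moment is at most $M$, because $Z\ge1$ gives $w\le e^{\beta\|r\|_\infty}\pi_B/\pi_S$. Thus

$$
\mathbb E[W]=1,\qquad \mathbb E[W^2]\le1+\frac{M-1}{n}\le e^\epsilon .
$$

Let $L=p(Y)/q(Y)$, so that $\mathbb E[L]\le\sum_y p(y)=1$. Taking $f=\log(p/q)-\epsilon$ in (2) and using $\log t\le t-1$,

$$
\mathrm{KL}(p\|q)-\epsilon=\mathbb E\Big[W\log\frac LW+W\log\frac W{e^\epsilon}\Big]\le\mathbb E[L-W]+\mathbb E\big[e^{-\epsilon}W^2-W\big]\le0 .\qquad\blacksquare
$$

**Remark 3 (Zero weights and infinite sums).** No positivity or finiteness assumption is hidden above. Identity (2) holds for $f\ge0$ by summing nonnegative terms, with the event $\{W=0\}$ contributing zero to both of its first two expressions. Taking indicators shows that $p\ll q$. The identity extends by subtraction to any $f$ whose positive or negative part is $p$-integrable. This includes $\log(p/q)$, whose negative part is at most $q/p$. In the last display, $0<L<\infty$ almost surely on $\{W>0\}$, and on $\{W=0\}$ the pointwise inequality reads $0\le L$.

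### A.2 Proof of Theorem 2

Write $b=\pi^n_{\beta,B}$ and $\mathcal Y_\ge=\{y:\tilde r(y)\ge u\}$, and let $a=q(\mathcal Y_\ge)$ be the acceptance probability. Split the golden reward as $r^*=r^*_\ge+r^*_<$, where $r^*_\ge=r^*\mathbf 1_{\mathcal Y_\ge}$. The second assumption of Geuter et al. is the following.

**Assumption 2.** *We have $\mathbb E_b[r^*_\ge]\ge b(\mathcal Y_\ge)\,\mathbb E_b[r^*]$ and $b(\mathcal Y_\ge)\ge a$.*

**Theorem 2.** *Let $r^*$ be bounded and set $\mathrm{CV}=\sqrt{\operatorname{Var}_{\pi_B}(e^{\beta r})}/Z$. Under Assumptions 1 and 2,*

$$
\mathbb E_{\pi_{\beta,B}}[r^*]-\mathbb E_{\pi_{\rm GSI}}[r^*]\le\frac{\|r^*\|_\infty}{\sqrt n}\Big[\sqrt{a(M-1)}+\sqrt{1-a}\;\mathrm{CV}\Big].
$$

This implies the bound of Geuter et al., which has the larger bracket $\sqrt{aM}+(1-a)^{1/4}\sqrt{\mathrm{CV}^2+1}$ and is vacuous for unbounded $r^*$.

*Proof.* **Step 1: Splitting the gap.** Assumption 2 gives $\mathbb E_b[r^*_\ge]\ge a\,\mathbb E_b[r^*]$, so

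$$
\mathbb E_{\pi_{\rm GSI}}[r^*]=\mathbb E_q[r^*_\ge]+(1-a)\,\mathbb E_b[r^*]\ge\mathbb E_q[r^*_\ge]+\mathbb E_b[r^*_<].
$$

The gap is therefore at most $\big(\mathbb E_p[r^*_\ge]-\mathbb E_q[r^*_\ge]\big)+\big(\mathbb E_p[r^*_<]-\mathbb E_b[r^*_<]\big)$.

**Step 2: Bounding both terms.** For bounded $f$, identity (2) and Cauchy–Schwarz give

$$
\big|\mathbb E_p[f]-\mathbb E_q[f]\big|=\big|\mathbb E[(W-1)f(Y)]\big|\le\sqrt{\frac{\operatorname{Var}_{\pi_S}(w)}{n}\;\mathbb E_q[f^2]} . \tag{3}
$$

For the first term, use $\operatorname{Var}_{\pi_S}(w)\le M-1$ and $\mathbb E_q[(r^*_\ge)^2]\le a\|r^*\|_\infty^2$. For the second, apply (3) with $\pi_B$ as the draft model. Then $q$ becomes $b$, the weight $e^{\beta r}/Z$ has variance $\mathrm{CV}^2$, and $\mathbb E_b[(r^*_<)^2]\le(1-a)\|r^*\|_\infty^2$ by Assumption 2. Adding the two bounds proves the claim. $\blacksquare$

**Remark 4 (The reward bound is one-sided).** Geuter et al. also state that the reward gap tends to zero. This must be read as a statement about its positive part, because the rejection step can keep GSI strictly above the target reward.

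To see this, let $\pi_S=\pi_B$ be uniform on $\{0,1\}$, with $r(y)=r^*(y)=y$ and $u=\frac12$. Then $q=b$ and $\mathcal Y_\ge=\{1\}$, and both assumptions hold. By (3), $a\to\theta:=e^\beta/(1+e^\beta)=\mathbb E_p[r^*]$. Since $\mathbb E_{\pi_{\rm GSI}}[r^*]=a+(1-a)a$, the gap converges to $-\theta(1-\theta)<0$. Their Theorem 1 and their explicit reward inequality are unaffected.
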